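# Polynomial-Time Connectivity Discovery from One Unknown Sensor under Sparse, Incoherent Task Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can the wiring of a neural system be computed without knowing how the sensors mix its states? We study a linear dynamical system whose connections are modulated by $L$ tasks. The modulated connections form an unknown graph on $n$ states, with a self-loop at every state and in- and out-degrees at most $d$. System identification returns such a model only up to a similarity transformation.

We prove three results. (a) *Identifiability*: for every such graph and generic modulations, $d^3+d^2\log_d n$ tasks suffice to recover the graph from an exact realization. The running time, in real arithmetic, is polynomial with an exponent independent of $d$. (b) *Robustness*: suppose that the modulations are incoherent, no two states have nested neighborhoods, and the task can be switched at every time step. Then one unknown stimulus and one unknown noisy sensor suffice, provided every state lies within a few steps of each. For polylogarithmic degree and random-sign modulations, this takes polylogarithmically many tasks, and polynomially many trials and operations. (c) *Limits*: in the worst case, low-degree polynomial tests need nearly $d^2$ tasks.

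## 1 Introduction

Huang et al. [7] estimate brain connectivity by fitting a linear dynamical system to MEG recordings. The difficulty is that a change of basis in the state space preserves the recordings and destroys the graph. They prove that determinant maximization finds the right basis when the sensor matrix $C$ is non-negative and sufficiently scattered. Their theorem needs at least as many sensors as states, noiseless data, and the global optimum of a non-convex program. Sparsity of the connectivity itself is used only in a refinement step, which has no guarantee.

We ask whether sparsity of the wiring can replace these conditions on the sensors, and whether it can do so efficiently. A single connectivity matrix is not enough, since it is typically similar to a diagonal one. However, the subject in [7] answers about twenty different questions, and different tasks may use the same connections with different strengths. This suggests the bilinear model familiar from dynamic causal modeling [4]:

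$$
\begin{aligned}
x(t+1)&=\Big(A+\sum_{l=1}^L q_l(t)W_l\Big)x(t)+Bu(t)+v(t),\\
y(t)&=Cx(t)+w(t).
\end{aligned}\tag{1.1}
$$

Here $q_l(t)$ indicates whether task $l$ is active, $W_l$ is the change in connectivity that it causes, and $v,w$ are noise. The $W_l$ are supported on a common sparse graph $G$. The baseline $A$ is arbitrary and may be dense. If the tasks modulate every connection, then $G$ is the whole wiring diagram.

A few matrices $W_l$ span only a tiny part of the space of matrices supported on $G$. Our starting point is that their *products* catch up. There are $L^\ell$ products of length $\ell$, but at most $nd^\ell$ walks of that length. Generic products of logarithmic length therefore span all matrices supported on a power of $G$. That power may have lost the details of $G$, but it reveals a splitting of the state space. On the smaller pieces shorter products suffice, and we continue until products of length one do.

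Section 2 states the exact result, and Section 3 gives the algorithm. Section 4 treats a single noisy sensor and gives the lower bound. The proofs are in the appendices.

## 2 Identifiability

Input-output data determine a minimal model (1.1) up to similarity [8]. That is, they provide

$$\hat A=MAM^{-1},\qquad \hat W_l=MW_lM^{-1},\tag{2.1}$$

for an unknown invertible real $M$. If $C$ has full column rank and the states are sufficiently excited, one obtains (2.1) by regression on each task separately, with no switching.

The same problem arises without any tasks. In the EEG/MEG model of Haufe et al. [6], the sources follow an autoregression whose $L$ lag matrices share a sparse support, and the sensors reveal these matrices up to a common similarity. Everything in this section applies to lags as well.

**Notation.** The graph $G$ has node set $[n]$ and an edge $e=(j\to i)$ whenever the *tuning vector*
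$$\tau_e=(W_1(i,j),\dots,W_L(i,j))$$
is nonzero. Throughout, every node has a self-loop, and all in- and out-degrees, loops included, are at most $d$, where $2\le d\le n$.

Let $N_\ell(j)$ be the set of nodes reachable from $j$ in $\ell$ steps, and $N^-(j)$ the set of in-neighbors of $j$. Fix an integer $\beta$ with $d\le\beta\le d^2$ and $|N_2(j)|\le\beta$ for all $j$. The choice $\beta=d^2$ is always valid. Let $h$ be the least positive integer with $\beta d^{h-1}\ge n$, so that $h-1<\log_d n$.

A pair $(k,j)$ of distinct nodes is *nested* if $N_1(k)\subseteq N_1(j)$ and $N^-(j)\subseteq N^-(k)$. We write $E_{ij}$ for the matrix units, and $\mathbb R^J$ for the coordinate subspace on $J\subseteq[n]$.

For a word $\alpha=(l_1,\dots,l_\ell)$, put $W_\alpha=W_{l_\ell}\cdots W_{l_1}$. For a walk $P=(e_1,\dots,e_\ell)$, put $\tau_P=\tau_{e_1}\otimes\cdots\otimes\tau_{e_\ell}$. Expanding the matrix product gives

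$$\tau^\ell_{ij}:=\big(W_\alpha(i,j)\big)_{\alpha\in[L]^\ell}=\sum_{P:\ j\to i\text{ in }\ell\text{ steps}}\tau_P.\tag{2.2}$$

Running times count real arithmetic operations, with singular value and eigenvalue decompositions as primitives.

**Assumption 1.** *For each $1\le\ell\le h$ and each $J$ with $|J|\le\beta d^{\ell-1}$, the vectors $\tau^\ell_{ij}$ with $j\in J$ and $i\in N_\ell(j)$ are linearly independent.*

**Theorem 2.1.** *Let $G$ be any graph as above.*

1. *If $L\ge d\beta+d^2\log_d n$, then Assumption 1 holds for all tuning vectors outside a proper algebraic subset.*
2. *Under Assumption 1, a randomized algorithm, given $d$, $\beta$ and the $\hat W_l$, returns with probability one a graph $\tilde G$ isomorphic to $G$. It also returns a possibly complex matrix $\tilde M$ such that all $\tilde M^{-1}\hat W_l\tilde M$ are supported on $\tilde G$. It uses $(nL)^{O(1)}$ operations, with an absolute exponent.*
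3. *If, in addition, $G$ has no nested pair, then $M^{-1}\tilde M$ is a scaled permutation matrix. Thus $A$ and the $W_l$ are recovered up to relabeling and rescaling of the states.*

*Proof.* See Appendix A.

The condition in part 3 is necessary for the graph to determine the basis. If $(k,j)$ is nested, conjugation by $I+tE_{kj}$ keeps every $W_l$ supported on $G$, for every $t$.

The closest earlier work is the theory of mechanism sparsity of Lachapelle et al. [10, 11]. It allows nonlinear sensors, and it characterizes models that fit exactly and are as sparse as the truth. Our nesting condition is the analogue, for similarity transformations, of its graphical criterion. Its "sufficient variability" assumption would require here that the $W_l$ span all matrices supported on $G$. That takes one task per edge, hence at least $n$ tasks. Theorem 2.1 makes the dependence on $n$ logarithmic and supplies an efficient algorithm.

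Other approaches use different information. Haufe et al. [6] obtain identifiability from independent non-Gaussian innovations, and Mussabayeva et al. [12] use a known lead field together with local interventions. Gill and Li [5] describe the ambiguity left by partial measurements of a time-invariant network.

Several of our tools are borrowed. Klep and Špenko [9] showed that words of logarithmic length in generic dense matrices span the full matrix algebra. Exposing hidden structure by multiplying a linear space with itself is a technique from code-based cryptanalysis [2]. Computing the radical of an algebra from its trace form and then splitting the quotient is standard [3].

## 3 Proposed Method

Call $U\subseteq\mathbb R^n$ a *node subspace* if $U=M\mathbb R^J$ for some $J$. At first, the only nonzero one we know is $\mathbb R^n$. The method finds small node subspaces that together span $\mathbb R^n$, and then combines what it learns on each.

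### 3.1 Splitting and gluing

Let $\mathcal V_\ell(U)$ be the span of the restrictions $\hat W_\alpha|_U$, $\alpha\in[L]^\ell$. To split a node subspace with $\dim U>\beta$, choose $\ell\ge2$ such that

$$\beta d^{\ell-2}<\dim U\le\beta d^{\ell-1}.\tag{3.1}$$

Then compute the linear spaces

$$
\begin{aligned}
\mathcal S&=\{X\in\operatorname{End}(U):\mathcal V_\ell(U)X\subseteq\mathcal V_\ell(U)\},\\
\mathcal R&=\{X\in\mathcal S:\operatorname{tr}(XY)=0\text{ for all }Y\in\mathcal S\},\\
U_0&=\operatorname{span}(\mathcal RU),\\
\mathcal Z&=\{Z\in\operatorname{End}(U/U_0):Z\text{ commutes with the action of }\mathcal S\}.
\end{aligned}\tag{3.2}
$$

Take a traceless $Z\in\mathcal Z$ of unit Frobenius norm, and cut its spectrum at the widest gap between consecutive real parts. The output is the pair $U_1,U_2$ of preimages in $U$ of the two spectral subspaces.

Once we have a spanning family $\mathcal F$ of node subspaces of dimension at most $\beta$, we glue by computing

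$$
\begin{aligned}
\mathcal L&=\{Y:Y|_U\in\mathcal V_1(U)\text{ for all }U\in\mathcal F\},\\
\mathcal D&=\{X:X\mathcal L\subseteq\mathcal L,\ \mathcal LX\subseteq\mathcal L\}.
\end{aligned}\tag{3.3}
$$

The eigenvectors of a random element of $\mathcal D$ form the desired basis.

### 3.2 Subspace refinement

With noisy data, each split may multiply the error by a polynomial factor, and there can be nearly $n$ splits in a row. We prevent this accumulation by correcting each new subspace against the original matrices.

Let $\ell$ be the length used in the split that produced $U$. Define $F_a:\mathbb R^n\to\mathbb R^{L^\ell}$ by
$$F_ax=\big((\hat W_\alpha x)_a\big)_\alpha,\qquad a\in[n].$$
Compute $T=\sum_aF_aU$ by a truncated SVD. Write each $F_a$ in blocks with respect to $U\oplus U^\perp$ and $T\oplus T^\perp$, and solve

$$\underset{\phi:\,U\to U^\perp,\ \ \psi:\,T\to T^\perp}{\text{minimize}}\quad\sum_a\big\|F_a^{21}+F_a^{22}\phi-\psi F_a^{11}\big\|_F^2.\tag{3.4}$$

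Then replace $U$ by $\{x+\phi x:x\in U\}$. This is one Gauss–Newton step for the relations $F_aU\subseteq T$. It is skipped for exact data.

### 3.3 Summary of the proposed method

With one stimulus and one sensor, write $B=b$ and $C=c^T$. Given a length $r$, and $X\in\{I,A,W_1,\dots,W_L\}$, let $H_X$ be the Hankel matrix with entries $c^TW_\alpha XW_{\alpha'}b$, for $\alpha,\alpha'\in[L]^r$. These entries are signed sums of mean impulse responses. Step 1 below is the classical realization step [8]; see [13] for a finite-sample treatment of switched systems. It is omitted when (2.1) is already given.

**Algorithm 1**

1. *System identification.* Estimate the $H_X$. Let $Q$ hold the $n$ leading left singular vectors of $H_I$, and set $\hat X=Q^TH_X(Q^TH_I)^\dagger$.
2. *Covering.* Start with $\mathcal F=\emptyset$. While $V=\sum_{U\in\mathcal F}U$ is not $\mathbb R^n$:
   - Set $U=\mathbb R^n$.
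   - While $\dim U>\beta$, split $U$, replace it by a part not contained in $V$, and refine it by (3.4).
   - Add $U$ to $\mathcal F$.
3. *Gluing.* Compute (3.3). Let $\tilde M$ hold unit eigenvectors of a standard Gaussian element of $\mathcal D$. Return $\tilde A=\tilde M^{-1}\hat A\tilde M$, $\tilde W_l=\tilde M^{-1}\hat W_l\tilde M$, and the support $\tilde G$ of the space $\tilde M^{-1}\mathcal L\tilde M$.

For exact data, the words need not be listed. Their span has dimension at most $n^2$, and is obtained by repeatedly multiplying a basis by the $\hat W_l$. There are at most $n^2$ splits, and each solves linear systems in at most $n^2$ unknowns.

## 4 Noisy Data and Limits

### 4.1 One noisy sensor

A *trial* applies a unit impulse at time $0$, follows a prescribed schedule with at most one active task per step, and records one output value. Trials are independent. Within a trial, $x(0)$, $v(t)$ and $w(t)$ have mean zero and mean squared norm at most $\sigma^2$. They may be correlated in any way.

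**Assumption 2.** *For some $R\ge2$, integer $r\ge h$ and $\gamma\in(0,1]$:*

1. *$\|A\|,\|W_l\|\le R$, $\|b\|=\|c\|=1$, and $\|\tau_e\|\ge1/R$ for every edge $e$.*
2. *Distinct edges satisfy $|\langle\tau_e,\tau_f\rangle|\le\mu\|\tau_e\|\|\tau_f\|$, where $\mu=1/(8d^3+5dr)$.*
3. *Every node is reachable within $r$ steps from some $j$ with $|b_j|\ge\gamma$, and reaches within $r$ steps some $i$ with $|c_i|\ge\gamma$.*

The algorithm knows $n,d,\beta,R,r,\gamma,\sigma$. It does not know $b$, $c$, the graph, or the tuning vectors.

**Theorem 4.1.** *Suppose that $G$ has no nested pair and Assumption 2 holds. Let $0<\varepsilon<1$ and*
$$\Gamma=n(LR)^r(1+\sigma)/\gamma.$$
*Algorithm 1, with numerical thresholds at fixed negative powers of $\Gamma$, uses $\Gamma^{O(1)}/\varepsilon^2$ operations and non-adaptive trials, each of length at most $2r+2$. With probability at least $0.9$, it returns $G$ exactly up to relabeling, and there is a scaled permutation matrix $P$ such that*
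$$\|P\tilde AP^{-1}-A\|\le\varepsilon,\qquad\|P\tilde W_lP^{-1}-W_l\|\le\varepsilon\quad\text{for all }l.$$

*Proof.* See Appendix B.

The factor $(LR)^r$ is polynomial in $n$ in the following setting. Since $d$ is only an upper bound on the degrees, the requirement $d\ge\ln n$ excludes no graph.

**Corollary 4.2.** *Fix $K\ge1$. Let $n$ be large, $d\ge\ln n$ and $\|A\|\le2$, and let $G$ have no nested pair. Take $L=\lceil1700\,d^6\ln n\rceil$, and let the entries of the $W_l$ on the edges be independent and uniform in $\{\pm1/d\}$. Let $b,c$ be unit vectors, and suppose that one of the following holds:*

- *all entries of $b$ and $c$ have modulus at least $n^{-K}$;*
- *$G$ is strongly connected with diameter at most $K\log_d n$.*

*Then, with probability at least $1-1/n$ over the signs, Theorem 4.1 applies with $\Gamma=n^{O(K)}(1+\sigma)$.*

*Proof.* Take $\beta=d^2$, $R=2$, $r=\lceil K\log_d n\rceil$ and $\gamma=n^{-K}$. We have $\|W_l\|\le1$ and $\|\tau_e\|\ge1$. Part 3 of Assumption 2 holds in both cases, since every unit vector has an entry of modulus at least $n^{-1/2}$.

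For large $n$ we have $r\le d^2$, so $\mu\ge1/(13d^3)$. By Hoeffding's inequality, a given pair of edges violates part 2 with probability at most $2e^{-L/(338d^6)}\le2n^{-5}$. There are at most $n^4/2$ pairs. Finally, $(2L)^r=d^{O(r)}=n^{O(K)}$. **QED**

The first case allows a diffuse sensor with arbitrary signs and places no bound on the diameter. The second allows an electrode that touches a single node.

### 4.2 The number of tasks

When two-step neighborhoods have size $O(d)$, as in spatially local networks, Theorem 2.1 uses $O(d^2\log_d n)$ tasks. The next result is evidence that efficient methods cannot avoid the factor $d^2$.

Take $n=\beta=d$. Let $G_0$ be the complete graph with loops, and let $G_1$ be $G_0$ without the edge $2\to1$. Under hypothesis $s\in\{0,1\}$, the entries of the $W_l$ on $G_s$ are independent standard Gaussians, and $M$ is a Haar-distributed orthogonal matrix.

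**Theorem 4.3.** *If $\theta=eD(L+D)/d^2<1$, then every polynomial $f$ of degree at most $D$ in the entries of the $\hat W_l$ satisfies*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\frac{\theta}{1-\theta}\operatorname{Var}_0f.$$

*Proof.* See Appendix C.

Thus polynomials of polylogarithmic degree cannot separate the two graphs when $L\le d^{2-\epsilon}$, for any fixed $\epsilon>0$. This statement concerns low-degree tests only. It is not a hardness theorem for all algorithms.

## 5 Conclusions

For graphs with self-loops and degrees at most $d$, task modulation can take the place of a tall, sparse, non-negative sensor matrix.

- *Identifiability.* With $d^3+d^2\log_d n$ generic tasks or lags, the graph can be recovered from an exact realization in polynomial time.
- *Robustness.* With task switching, no nested pair, and Assumption 2, one unknown noisy sensor suffices. The cost is polynomial in the setting of Corollary 4.2.
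- *Limits.* Low-degree tests need nearly $d^2$ tasks in the worst case.

These results are asymptotic, and we report no experiments. The exponents are not optimized, and switching tasks at every step is an idealization. The best dependence on $d$ remains open, both with and without noise.

## A Proof of Theorem 2.1

**Part 1.** Fix $\ell\le h$ and $J$ with $|J|\le\beta d^{\ell-1}$. The sums in (2.2) run over disjoint sets of walks, which are nonempty for $i\in N_\ell(j)$. It therefore suffices to make the $\tau_P$ independent, as $P$ ranges over walks of length $\ell$ starting in $J$. Dependence is an algebraic condition and there are finitely many pairs $(\ell,J)$, so one example for each pair is enough.

View $G$ as a bipartite graph between tails and heads. By König's edge-coloring theorem, its edges can be colored with $d$ colors so that edges with a common tail, or a common head, have different colors.

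Set $s_1=\beta$ and $s_2=\dots=s_\ell=d$. For each position $t\le\ell$ and each color, reserve a separate group of $s_t$ tasks. This uses $d\beta+d^2(\ell-1)\le L$ tasks. Let $\tau_e$ equal a free vector $z_{e,t}\in\mathbb R^{s_t}$ on the group for position $t$ and the color of $e$, and let it vanish elsewhere.

Project the $t$-th factor of each $\tau_P$ onto the groups for position $t$. Walks with different color sequences now occupy disjoint coordinates. Within its color sequence, $P$ is represented by
$$z_{e_1,1}\otimes\cdots\otimes z_{e_\ell,\ell}.$$
If two walks with the same color sequence visit the same node at the same time, they coincide, because the colors determine every step forward and backward. So there are at most $|J|\le s_1\cdots s_\ell$ such walks, and their tensors involve disjoint sets of variables.

These tensors can be made distinct standard basis tensors, so they are independent for generic $z$. A generic $z$ works for all of the finitely many color sequences at once. **QED**

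For the other parts, write $k\preceq_\ell j$ if $N_\ell(k)\subseteq N_\ell(j)$. Call $J$ *$\ell$-closed* if $k\preceq_\ell j$ and $j\in J$ imply $k\in J$. Since $k\preceq_\ell j$ implies $k\preceq_{\ell+1}j$, an $\ell$-closed set is also closed for every smaller length.

**Lemma A.1.** *Under Assumption 1, splitting $U=M\mathbb R^J$ with $|J|>\beta$ gives $M\mathbb R^{J_1}$ and $M\mathbb R^{J_2}$, where $J_1,J_2$ are proper subsets of $J$ with union $J$. If $J$ is $\ell$-closed for the length in (3.1), then so are $J_1$ and $J_2$.*

*Proof.* The spaces (3.2) transform naturally under a change of basis, so take $M=I$. The matrix with columns $\operatorname{vec}(W_\alpha|_U)$ has rows $\tau^\ell_{ij}$, $j\in J$. Since $\ell\le h$, Assumption 1 gives

$$\mathcal V_\ell(U)=\operatorname{span}\{E_{ij}:j\in J,\ i\in N_\ell(j)\}.\tag{A.1}$$

From $E_{ik}X=\sum_jX_{kj}E_{ij}$ we obtain
$$\mathcal S=\operatorname{span}\{E_{kj}:k,j\in J,\ k\preceq_\ell j\}.$$
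Since $\operatorname{tr}(XY)=\sum X_{kj}Y_{jk}$, the space $\mathcal R$ is spanned by those $E_{kj}$ for which the inclusion $N_\ell(k)\subseteq N_\ell(j)$ is strict. Hence $U_0=\mathbb R^{J_0}$, where $J_0$ is the set of non-maximal elements of $J$.

Group the maximal elements into classes $K_1,\dots,K_s$ according to their sets $N_\ell$. If $s=1$, then $J\subseteq N_\ell(j)$ for $j\in K_1$, because $k\in N_\ell(k)$ for every $k$. This contradicts $|N_\ell(j)|\le\beta d^{\ell-2}<|J|$. Thus $s\ge2$.

On $U/U_0$, the algebra $\mathcal S$ acts as all block-diagonal matrices with blocks $K_1,\dots,K_s$. So $\mathcal Z$ consists of the diagonal matrices that are constant on each class. It contains a nonzero traceless element, and any such element has at least two distinct eigenvalues.

Cutting the spectrum therefore divides the classes into two nonempty groups. The sets $J_1$ and $J_2$ each consist of $J_0$ and one group. Deleting whole maximal classes preserves closedness. **QED**

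**Parts 2 and 3.** By Lemma A.1, $U=U_1+U_2$. So whenever $U\not\subseteq V$, one of the two parts is not contained in $V$. Each split lowers $\dim U$, and each pass through the outer loop raises $\dim V$. After at most $n^2$ splits, $\mathcal F$ consists of node subspaces whose node sets cover $[n]$ and have size at most $\beta$.

Again take $M=I$. Assumption 1 gives (A.1) with $\ell=1$ for each member of $\mathcal F$. Hence $\mathcal L$ is exactly the space of matrices supported on $G$. Multiplying its matrix units on both sides gives

$$\mathcal D=\operatorname{span}\{E_{kj}:k=j\text{ or }(k,j)\text{ is nested}\}.\tag{A.2}$$

This algebra contains all diagonal matrices, so a Gaussian $X\in\mathcal D$ almost surely has distinct eigenvalues. If there is no nested pair, $X$ is diagonal, which proves part 3.

In general, the relation in (A.2) is a preorder, and $X$ is block triangular with one diagonal block per equivalence class. For a class $K$, the nodes in or below $K$ span an $X$-invariant subspace. That subspace contains the eigenvectors for the eigenvalues of the block of $K$. Placing these eigenvectors in the columns indexed by $K$ gives an eigenvector matrix $P$ in the complexification of $\mathcal D$.

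The inverse of $P$ is a polynomial in $P$, so it lies there too. Thus $P^{-1}\mathcal LP=\mathcal L$ over $\mathbb C$. Since $\tilde M$ differs from $P$ only in the order and scale of its columns, part 2 follows. **QED**

## B Proof of Theorem 4.1

Write $a\lesssim a'$ for $a\le\Gamma^{O(1)}a'$, with an absolute exponent. A positive number $a$ is *moderate* if $1\lesssim a\lesssim1$. The error of a subspace is the operator-norm error of its orthogonal projector. All errors below are assumed to be smaller than a sufficiently large fixed power of $1/\Gamma$, which our final choice of parameters ensures.

We use two standard perturbation facts [14].

- **(P1)** Suppose that a matrix has all its nonzero singular values at least $s$, and is perturbed by $\delta\le s/4$. Discarding singular values below $s/2$ then recovers its range and kernel with error $O(\delta/s)$.
- **(P2)** Suppose that a matrix of moderate size and norm has a moderately conditioned eigenvector matrix, and that part of its spectrum is separated from the rest by a moderate gap. A perturbation of size $\delta$ then moves the eigenvalues, and the corresponding spectral subspace, by $\lesssim\delta$.

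**Lemma B.1.** *Let $1\le\ell\le r$ and $|J|\le2d^{\ell+1}$. For all real coefficients $z_{ij}$, indexed by $j\in J$ and $i\in N_\ell(j)$,*
$$\Big\|\sum z_{ij}\tau^\ell_{ij}\Big\|^2\ge\tfrac12R^{-2\ell}\sum z_{ij}^2.$$
*In particular, Assumption 1 holds.*

*Proof.* Consider the Gram matrix of the normalized vectors $\tau_P$, over walks of length $\ell$ starting in $J$. Two walks whose edges differ in $t$ positions have inner product at most $\mu^t$ in modulus.

Fix $P$. At most $|J|d^\ell$ walks differ from it in every position. For a given set of $t<\ell$ positions, at most $d^t$ walks differ from it exactly there. To see this, start at a shared edge and extend in both directions, with at most $d$ choices at each differing position. The absolute off-diagonal row sum is therefore at most
$$2d^{\ell+1}(d\mu)^\ell+(1+d\mu)^\ell-1\le2d^3\mu+e^{1/5}-1\le\tfrac12.$$

By Gershgorin's theorem, the least eigenvalue is at least $1/2$. Now apply (2.2), using $\|\tau_P\|\ge R^{-\ell}$ and the fact that each pair $(i,j)$ has at least one walk. **QED**

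**Lemma B.2.** *With $\Gamma^{O(1)}/\eta^2$ trials and probability at least $0.99$, step 1 returns the matrices (2.1) to within $\eta$, for some $M$ with moderate singular values.*

*Proof.* Put $A_0=A$ and $A_l=A+W_l$. A trial with schedule $(l_1,\dots,l_s)$ has mean output $c^TA_{l_s}\cdots A_{l_1}b$. For $s\le2r+1$, its variance is $\lesssim1$, and the number of schedules is $\lesssim1$. Since $W_l=A_l-A_0$, each Hankel entry is a signed sum of at most $2^{2r+1}$ such means. By averaging, Chebyshev's inequality and a union bound, $\Gamma^{O(1)}/\eta_0^2$ trials give every $H_X$ to within $\eta_0$, with probability at least $0.99$.

Factor $H_X=\mathcal OX\mathcal K$, where $\mathcal O$ has rows $c^TW_\alpha$ and $\mathcal K$ has columns $W_\alpha b$. As $n\le d^{r+1}$, Lemma B.1 applies with $J=[n]$ and $\ell=r$. Together with part 3 of Assumption 2, it gives
$$\|\mathcal Ox\|^2=\Big\|\sum_{i,j}c_ix_j\tau^r_{ij}\Big\|^2\ge\tfrac12R^{-2r}\gamma^2\|x\|^2.$$
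The same bound holds for $\mathcal K^T$. Thus $H_I$ has rank $n$ and moderate nonzero singular values.

By (P1), the range of the computed $Q$ is close to that of $\mathcal O$, so $M=Q^T\mathcal O$ has moderate singular values. For the exact Hankel matrices,
$$Q^TH_X(Q^TH_I)^\dagger=MX\mathcal K(M\mathcal K)^\dagger=MXM^{-1}.$$
The matrix $M\mathcal K$ has full row rank and moderate singular values. Using the estimates therefore changes the result by $\lesssim\eta_0$. Take $\eta_0=\eta/\Gamma^{O(1)}$. **QED**

Products of length $\ell\le r$ are then known to within $\lesssim\eta$. Indeed, in the true coordinates each estimated factor has norm at most $R+1$. The error grows there by a factor of at most $\ell(R+1)^\ell$, and we conjugate back only once.

**Lemma B.3.** *If a node subspace has error at most $\delta$, where $\delta\ge\eta$, then its computed split is within $\lesssim\delta$ of an exact split. If the members of $\mathcal F$ have error at most $\delta$, then $V$, $\mathcal L$ and $\mathcal D$ are computed with error $\lesssim\delta$.*

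*Proof.* Represent subspaces by orthonormal bases, and quotients by orthogonal complements. An orthonormal basis of a subspace with error $\delta$ is within $O(\delta)$ of an orthonormal basis of the true subspace.

Each space in (3.2) and (3.3), and also $V$, comes from a bounded number of successive range and kernel computations. By (P1), it suffices to show that the exact maps have moderate nonzero singular values. Passing to the true coordinates changes the norms on all subspaces, quotients and spaces of maps by moderate factors. So we may check this in the coordinate bases found in Appendix A. The upper bounds are immediate, and the lower bounds are as follows.

- For the matrix whose range is $\mathcal V_\ell(U)$, use Lemma B.1.
- The spaces $\mathcal S,\mathcal R,\mathcal L,\mathcal D$ are the kernels of their defining equations, such as $X\mapsto(Y\mapsto YX\bmod\mathcal V_\ell(U))$. In each case, every output coordinate is zero or a single input coordinate. The Gram matrix is therefore diagonal with integer entries.
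- The spaces $U_0$ and $V$ are the ranges of $\mathcal R\otimes U\to U$ and $\bigoplus_{U\in\mathcal F}U\to\mathbb R^n$. The transposes of these maps have the same property.
- For $\mathcal Z$, each nonzero output coordinate is, up to sign, an off-diagonal entry of $Z$ or a difference $Z_{kk}-Z_{jj}$ within a class. The Gram matrix is a direct sum of an integer diagonal matrix and integer multiples of Laplacians of complete graphs. Its nonzero eigenvalues are at least one.

Finally, let $Z$ be the orthogonal projection of the computed traceless unit element onto the true $\mathcal Z$. It is within $\lesssim\delta$ of that element, and it is traceless because $I\in\mathcal Z$. It has norm at least $1/2$ and is diagonal in a moderately conditioned basis. Its real eigenvalues therefore have a moderate spread, and hence a moderate widest gap.

By (P2), the computed cut falls in a moderate gap of $Z$, and the two spectral subspaces have error $\lesssim\delta$. They are real, because the cut is made by real parts. **QED**

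The containment tests in step 2 are also reliable. If one node subspace is not contained in another, it has a unit vector at moderate distance from the other.

The next lemma keeps the errors from accumulating.

**Lemma B.4.** *Let $\ell\le h$, and let $J$ be $\ell$-closed with $|J|\le\beta d^{\ell-1}$. Given $U=M\mathbb R^J$ with error at most $\delta$, where $\delta\ge\eta$, the refinement (3.4) returns it with error $\lesssim\eta+\delta^2$.*

*Proof.* The true $T$ is $\operatorname{span}\{\tau^\ell_{ij}:j\in J,\ i\in[n]\}$. By Lemma B.1 and (P1), it is computed with error $\lesssim\delta$. So the true $U$ and $T$ are the graphs of maps $\phi_*,\psi_*$ over their estimates, with norms $\lesssim\delta$.

For the exact $F_a$, written in blocks with respect to the estimated subspaces, the relation $F_aU\subseteq T$ reads
$$F_a^{21}+F_a^{22}\phi_*-\psi_*F_a^{11}=\psi_*F_a^{12}\phi_*.$$
Hence $(\phi_*,\psi_*)$ has residual norm $\lesssim\eta+\delta^2$ in (3.4). It remains to show that the coefficient operator of (3.4) is injective, with a moderate least singular value.

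In suitable orthonormal bases, that operator is within $\lesssim\delta$ of
$$(\phi,\psi)\mapsto(F_a\phi-\psi F_a|_U)_a,$$
where now $\phi:U\to\mathbb R^n/U$ and $\psi:T\to\mathbb R^{L^\ell}/T$ refer to the true subspaces. Change to the true coordinates and recombine the $F_a$ by $M^{-1}$. This costs a moderate factor, and the outputs become

$$\rho_{ij}=\sum_{k\notin J}\phi_{kj}\tau^\ell_{ik}-\psi\tau^\ell_{ij}\pmod T,\qquad i\in[n],\ j\in J.\tag{B.1}$$

Fix $k\notin J$ and $j\in J$. Since $J$ is $\ell$-closed, there is some $i\in N_\ell(k)\setminus N_\ell(j)$, and for this $i$ we have $\tau^\ell_{ij}=0$. Apply Lemma B.1 to the union of $J$ and the at most $d^\ell$ nodes that reach $i$ in $\ell$ steps. Every representative of $\rho_{ij}$ modulo $T$ is a combination covered by that lemma, with coefficient $\phi_{kj}$ on $\tau^\ell_{ik}$. Therefore
$$\|\rho_{ij}\|\ge R^{-\ell}|\phi_{kj}|/\sqrt2.$$

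This gives $\|\phi\|\lesssim\|\rho\|$. Equation (B.1) then gives $\|\psi\tau^\ell_{ij}\|\lesssim\|\rho\|$ for all $j\in J$ and all $i$. The nonzero vectors among these $\tau^\ell_{ij}$ form a basis of $T$ with moderate singular values, so $\|\psi\|\lesssim\|\rho\|$ as well. **QED**

*Proof of Theorem 4.1.* Work on the event of Lemma B.2. Let $C_0$ be an absolute exponent large enough for the bounds and smallness requirements in Lemmas B.3 and B.4, and take $\eta\le\Gamma^{-4C_0}/4$.

We claim that every refined subspace has error at most $2\Gamma^{C_0}\eta$. Each descent starts from $\mathbb R^n$, which is exact and whose node set is closed for every length. The length $\ell$ never increases during a descent. By Lemma A.1, the node set is therefore $\ell$-closed at every refinement.

If the claimed bound holds before a split, the error after the split is at most $2\Gamma^{2C_0}\eta$. After refinement it is at most
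$$\Gamma^{C_0}\big(\eta+4\Gamma^{4C_0}\eta^2\big)\le2\Gamma^{C_0}\eta.$$
This proves the claim. The space $V$ is recomputed from $\mathcal F$ at each pass, so its error does not accumulate either.

By Lemma B.3, $\mathcal L$ and $\mathcal D$ have error $\lesssim\eta$. By (A.2), the true $\mathcal D$ consists of the matrices $M\operatorname{diag}(\lambda)M^{-1}$. Generate the random element by projecting a standard Gaussian matrix $\Xi$ onto the computed space, and let $X$ be the projection of $\Xi$ onto the true space.

With probability at least $0.99$, $\|\Xi\|_F\le10n$, and the two projections differ by $\lesssim\eta$. Each eigenvalue difference $\lambda_i-\lambda_j$ of $X$ is a centered Gaussian with standard deviation at least $1/\|ME_{ii}M^{-1}\|_F$. By a union bound, all these differences are moderate in modulus with probability at least $0.99$.

By (P2), $\|\tilde M-MP\|\lesssim\eta$ for a scaled permutation matrix $P$ whose nonzero entries have moderate modulus. Hence $P\tilde AP^{-1}-A$ and all $P\tilde W_lP^{-1}-W_l$ have norm $\lesssim\eta$. Also, the computed $\tilde M^{-1}\mathcal L\tilde M$ is within $\lesssim\eta$ of the coordinate space of the relabeled graph. Thresholding the diagonal of its projector at $1/2$ gives that graph exactly.

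Taking $\eta=\varepsilon\Gamma^{-C_1}$, for a large absolute constant $C_1$, completes the proof. **QED**

## C Proof of Theorem 4.3

We follow the low-degree calculation for spiked Wishart models in [1]. Under hypothesis $0$, the vectors $\operatorname{vec}\hat W_l$ are independent standard Gaussians. Under hypothesis $1$, given $M$, they are independent with law $N(0,I-\xi\xi^T)$. Here $\xi=\operatorname{vec}(m_1m_2^T)$, and $m_1,m_2$ are the first two columns of $M$.

Expand $f$ in orthonormal Hermite polynomials $H_\nu$. By Cauchy–Schwarz, it suffices to bound
$$\sum_{1\le|\nu|\le D}(\mathbb E_1H_\nu)^2=\mathbb E_{\xi,\xi'}\sum_{1\le|\nu|\le D}\mathbb E[H_\nu\mid\xi]\,\mathbb E[H_\nu\mid\xi'],$$
where $\xi'$ is an independent copy of $\xi$. Put $\rho=\langle\xi,\xi'\rangle$.

For one sample $z$, the Hermite generating function has conditional mean
$$\mathbb E\big[e^{\langle s,z\rangle-\|s\|^2/2}\mid\xi\big]=e^{-\langle s,\xi\rangle^2/2}.$$
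So odd degrees contribute nothing, and degree $2k$ contributes $\binom{2k}{k}4^{-k}\rho^{2k}$. These are the terms of $(1-\rho^2)^{-1/2}$. For $L$ samples the series multiply, and degree $2k$ contributes $\binom{L/2+k-1}{k}\rho^{2k}$.

Since $\rho=\langle m_1,m_1'\rangle\langle m_2,m_2'\rangle$, Cauchy–Schwarz and the moments of the uniform distribution on the sphere give
$$\mathbb E\rho^{2k}\le\mathbb E\langle m_1,m_1'\rangle^{4k}\le\frac{(4k-1)!!}{d^{2k}}\le\Big(\frac{2k}{d}\Big)^{2k}.$$
The binomial coefficient is at most $(e(L/2+k)/k)^k$. For $2k\le D$, the $k$-th term is therefore at most $\big(2ek(L+2k)/d^2\big)^k\le\theta^k$. Summing over $k\ge1$ proves the theorem. **QED**
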